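\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Threshold Theorem for Multi-Competitive Viruses
over Static Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked SIS models describe viruses that compete for one population. Suppose
that each virus spreads over its own static, strongly connected graph and that
all healing rates are non-negative. The threshold theorem of Par\'e, Liu, Beck,
Nedi\'c, and Ba\c{s}ar states that the healthy state is the only equilibrium
exactly when no virus is above its threshold, in which case it is globally
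asymptotically stable. If exactly one virus is above its threshold, there is a
unique epidemic state, which is asymptotically stable and attracts every state
in which that virus is present. In this paper we give a short, self-contained
proof. The main step shows that the entrywise minimum of the surviving virus
over a limit set is also an upper bound on that set. The limit set is therefore
a point, and existence, uniqueness, attraction, and stability follow together.
\end{abstract}

\section{Introduction}

The threshold behavior of susceptible-infected-susceptible (SIS) models on
networks has been known since the work of Lajmanovich and Yorke \cite{LY}. On a
strongly connected graph, a single virus either dies out or settles at a unique
positive level, and the sign of one eigenvalue decides which. Later treatments
include \cite{Fall,Khanafer,Mei}.

The theorem was extended to two competing viruses, with zero healing rates
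allowed, in \cite{Liu16,Liu19}, and to any number of viruses in \cite{Pare17};
see also \cite{Pare21,Janson}. Theorems 1, 3, and 7 of \cite{Pare17} together
form the threshold theorem for that model. They give the stability of the
disease-free equilibrium (DFE), the exact condition for its uniqueness, and the
stability of the non-disease free equilibrium (NDFE) when only one virus is
above threshold. All three are reduced there to the single-virus results of
\cite{Liu16}, and the proof of the last is a sketch.

The usual proofs construct the NDFE first and then show that trajectories reach
it. In \cite{Liu16}, existence comes from Brouwer's theorem, uniqueness from a
ratio argument, and convergence from a positivity lemma and a nonsmooth
Lyapunov function. Two diagonal Lyapunov constructions handle the cases below
and at the threshold. Existence can also be obtained by monotone iteration
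\cite{Mei}, and existence and uniqueness by the Poincar\'e--Hopf theorem
\cite{Ye}. A shorter presentation is possible by quoting the theory of monotone
concave systems \cite{Smith,Zhao}, as is done for two viruses in \cite{Doshi}.
That theory rests on a comparison theorem for trajectories, convergence of
monotone orbits, and strong positivity. Since the model with three viruses is
not monotone \cite{Gracy}, this route also needs a limiting argument to pass
from one virus to many.

In this paper we prove all three theorems under their original assumptions,
without constructing the NDFE in advance. We work directly on a limit set of
the multi-virus system, where a coordinate has zero time derivative at its
maximum and at its minimum. One line of algebra then shows that every positive
supersolution of the equilibrium equations bounds the virus from above on the
limit set. Below or at the threshold, we apply this to small multiples of a
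Perron vector. Above the threshold, we apply it to the virus's own minimum over
the limit set. The only outside facts used are the Perron--Frobenius theorem
and the basic existence, uniqueness, and continuous dependence theorems for
differential equations.

The ingredients are classical. Examining the largest ratio of two positive
vectors goes back at least to Krasnosel'skii \cite{Kras}, and is used for SIS
models in \cite{LY,Liu16,Mei}. Using a left Perron vector to rule out
extinction is also standard. The closest precedents for our scheme are the
fluctuation method \cite{HHG}, the iterated bounds on upper and lower limits
for a degree-based SIS model in \cite{WangDai}, and the comparison of upper and
lower limits due to Barles and Perthame \cite{BP}. Our contribution is to
arrange these ideas so that a single comparison replaces the separate proofs of
existence, uniqueness, convergence, and stability.

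Section \ref{sec:model} describes the model and its limit sets.
Sections \ref{sec:dfe} and \ref{sec:ndfe} treat the DFE and the NDFE,
respectively, and Section \ref{sec:con} contains closing remarks.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\0$ and $\1$ for the vectors of zeros and of
ones. Inequalities between vectors are entrywise, and $a\gg b$ means that every
one of them is strict. The spectral abscissa of a square matrix $M$, that is,
the maximum of the real parts of its eigenvalues, is $s(M)$.

\section{The Model}\label{sec:model}

There are $n$ agents and $m\ge1$ viruses. Let $p^k_i$ be the probability that
agent $i$ carries virus $k$, and let $h_i=1-\sum_{k=1}^m p^k_i$ be the
probability that it is healthy. The dynamics are
\begin{equation}\label{sys}
\dot p^k_i=h_i\,(B^kp^k)_i-\delta^k_i\,p^k_i,\qquad i\in[n],\ k\in[m],
\end{equation}
where $B^k=[\beta^k_{ij}]$ is the matrix of infection rates of virus $k$. Its
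healing rates form the matrix $D^k={\rm diag}(\delta^k_1,\dots,\delta^k_n)$.

Throughout, we assume that \emph{every $\delta_i^k\ge0$ and every $B^k$ is
non-negative and irreducible}. (For $n=1$, irreducible means nonzero.) In
particular, $B^kb\gg\0$ whenever $b\gg\0$. The Perron--Frobenius theorem
\cite[Thm.~8.4.4]{HJ}, applied after adding a multiple of the identity, gives
vectors $v,w\gg\0$ with
\begin{equation}\label{pf}
(B^k-D^k)v=s(B^k-D^k)\,v,\qquad w^T(B^k-D^k)=s(B^k-D^k)\,w^T .
\end{equation}

As in \cite{Pare17}, the state $p=(p^1,\dots,p^m)$ is taken in the compact set
\[
\D=\{p \mid p^k_i\ge0 \text{ and } h_i\ge0 \text{ for all } i\in[n],\,k\in[m]\}.
\]
Equilibria, neighborhoods, and stability are all understood relative to $\D$.

\begin{lemma}\label{lem:inv}
A solution of \eqref{sys} that starts in $\D$ exists and remains in $\D$ for
all $t\ge0$.
\end{lemma}
\begin{proof}
Let $c$ be the sum of all the rates $\beta^k_{ij}$ and $\delta^k_i$. On $\D$,
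\begin{equation}\label{low}
\dot p^k_i\ge-c\,p^k_i,\qquad \dot h_i\ge-c\,h_i .
\end{equation}
So if all $p_i^k$ and $h_i$ start positive, none of them reaches zero in finite
time. Such initial states are dense in $\D$, so by continuous dependence no
solution leaves $\D$. Compactness gives existence for all $t\ge 0$.
\end{proof}

Let $\varphi_t$ be the flow of \eqref{sys}. For a nonempty compact set
$N\subseteq\D$, the \emph{limit set} $\omega(N)$ consists of all limits of
sequences $\varphi_{t_l}(\xi_l)$ with $\xi_l\in N$ and $t_l\to\infty$. It is a
nonempty compact subset of $\D$. We need three standard properties of limit
sets (see, e.g., \cite{Hale}), and include their proofs.

\begin{lemma}\label{lem:lim}
Let $N\subseteq\D$ be nonempty and compact.
\begin{enumerate}
\item[(a)] Trajectories starting in $N$ approach $\omega(N)$ uniformly as
$t\to\infty$.
\item[(b)] At a point of $\omega(N)$ where the coordinate $p^k_i$ attains its
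maximum or its minimum over $\omega(N)$, we have
$h_i(B^kp^k)_i=\delta^k_ip^k_i$.
\item[(c)] If $\omega(N)=\{q\}$, then $q$ is an equilibrium. If $N$ is also a
neighborhood of $q$, then $q$ is asymptotically stable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise some sequence $\varphi_{t_l}(\xi_l)$ with $\xi_l\in N$ and
$t_l\to\infty$ keeps a fixed distance from $\omega(N)$, although it has a
convergent subsequence.

(b) Let $q=\lim\varphi_{t_l}(\xi_l)$ be the point in question. For small $\tau$
of either sign, $\varphi_\tau(q)=\lim\varphi_{t_l+\tau}(\xi_l)\in\omega(N)$.
Along this curve $p^k_i$ has an interior extremum at $\tau=0$, so
$\dot p^k_i=0$ there.

(c) By (b), the vector field vanishes at $q$. Given $\varepsilon>0$, (a)
provides a $T$ such that all trajectories from $N$ are within $\varepsilon$ of
$q$ for $t\ge T$. By continuous dependence, those starting close enough to $q$
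are also within $\varepsilon$ of $q$ for $0\le t\le T$.
\end{proof}

\section{Stability Analysis of the DFE}\label{sec:dfe}

We begin with the comparison that drives both this section and the next.

\begin{lemma}\label{lem:comp}
Fix a virus $k$, and suppose that $b\gg\0$ satisfies
\begin{equation}\label{super}
(1-b_i)(B^kb)_i\le\delta^k_i\,b_i\qquad\text{for all } i\in[n].
\end{equation}
Then $p^k\le b$ on every limit set $\omega(N)$.
\end{lemma}
\begin{proof}
Choose $p\in\omega(N)$ and $i\in[n]$ to maximize $r=p^k_i/b_i$, and suppose
that $r>1$. Then $p^k\le rb$ and $0\le h_i\le1-rb_i<1-b_i$. Since $p^k_i$ is
maximal over $\omega(N)$, Lemma \ref{lem:lim}(b) gives
\[
r\delta^k_ib_i=h_i(B^kp^k)_i\le r\,h_i(B^kb)_i
<r(1-b_i)(B^kb)_i\le r\delta^k_ib_i ,
\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:dfe}
If $s(B^k-D^k)\le0$ for a virus $k$, then $p^k(t)\to\0$ uniformly over initial
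states in $\D$. If this condition holds for all $k\in[m]$, then the healthy
state $(\0,\dots,\0)$ is the unique equilibrium of \eqref{sys}, and it is
asymptotically stable with domain of attraction $\D$.
\end{theorem}
\begin{proof}
With $v$ as in \eqref{pf}, we have $\0\le B^kv\le D^kv$, so $b=\varepsilon v$
satisfies \eqref{super} for every $\varepsilon>0$. By Lemma \ref{lem:comp},
$p^k=\0$ on $\omega(\D)$. Both claims now follow from
Lemma \ref{lem:lim}(a) and (c).
\end{proof}
\noindent This contains Theorem 1 of \cite{Pare17}. Note that the critical case
$s(B^k-D^k)=0$ needs no separate argument.

\section{NDFE for the Multi-Virus Case}\label{sec:ndfe}

We next let exactly one virus be above its threshold, and label it virus $1$.
Let $\F=\{p\in\D\mid p^1=\0\}$ be the set of states in which it is absent.

\begin{theorem}\label{thm:ndfe}
Suppose that $s(B^1-D^1)>0$ and $s(B^k-D^k)\le0$ for all $k\ne1$. Then
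\eqref{sys} has exactly two equilibria. The healthy state is asymptotically
stable within $\F$, with domain of attraction $\F$. The other equilibrium has
the form $(\tilde p^1,\0,\dots,\0)$ with $\tilde p^1\gg\0$, and it is
asymptotically stable with domain of attraction $\D\setminus\F$.
\end{theorem}
\begin{proof}
The set $\F$ is invariant, and on it \eqref{sys} is the model for the other
$m-1$ viruses. Theorem \ref{thm:dfe} therefore settles the behavior on $\F$
(which is a single point if $m=1$).

Write $x=p^1$ and $y=\sum_{k\ne1}p^k$, drop the superscript on the rates of
virus $1$, and put $\lambda=s(B-D)>0$. Let $N$ be any nonempty compact subset
of $\D\setminus\F$. By Theorem \ref{thm:dfe}, $y(t)\to\0$ uniformly. Hence
$y=\0$ and $h_i=1-x_i$ on $\omega(N)$.

\emph{Step 1: $x\ne\0$ on $\omega(N)$.}
Scale the vector $w$ in \eqref{pf} so that $w\ge\1$, and set $u=w^Tx$. Choose
$\varepsilon>0$ with $2\varepsilon\,w^TB\le\lambda w^T$, and then $T$ such that
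$y(t)\le\varepsilon\1$ for $t\ge T$ on all trajectories. Whenever $t\ge T$ and
$u\le\varepsilon$, we have $x+y\le2\varepsilon\1$, and so
\[
\dot u=\lambda w^Tx-\sum_{i=1}^n w_i(x_i+y_i)(Bx)_i
\ \ge\ (\lambda w^T-2\varepsilon\,w^TB)\,x\ \ge\ 0 .
\]
Thus $u(t)\ge\min\{\varepsilon,u(T)\}$ for $t\ge T$. By \eqref{low},
$u(T)\ge e^{-cT}\min_Nu>0$ on all trajectories from $N$. Hence $u>0$ on
$\omega(N)$.

\emph{Step 2: $x\gg\0$ on $\omega(N)$.}
If $x_i=0$ at a point of $\omega(N)$, then $x_i$ is minimal there, and
Lemma \ref{lem:lim}(b) gives $(Bx)_i=0$. So $x_j=0$ at the same point whenever
$\beta_{ij}>0$. By irreducibility $x=\0$ there, contrary to Step 1.

\emph{Step 3: $\omega(N)$ is a single point.}
Let $b_i$ be the minimum of $x_i$ over $\omega(N)$. Then $x\ge b$ on
$\omega(N)$, and $b\gg\0$ by Step 2. At a point where $x_i=b_i$,
Lemma \ref{lem:lim}(b) gives
\[
\delta_ib_i=(1-b_i)(Bx)_i\ge(1-b_i)(Bb)_i .
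\]
So the lower bound $b$ satisfies \eqref{super}, and by Lemma \ref{lem:comp} it
is also an upper bound. Therefore $\omega(N)=\{(b,\0,\dots,\0)\}$.

This point does not depend on $N$: for two such sets $N$ and $N'$, the single
point $\omega(N\cup N')$ contains both $\omega(N)$ and $\omega(N')$. Put
$\tilde p^1=b$. By Lemma \ref{lem:lim}, $(\tilde p^1,\0,\dots,\0)$ is an
equilibrium that attracts every state in $\D\setminus\F$, so it is the only
equilibrium there. Taking $N$ to be a compact neighborhood of it in
$\D\setminus\F$ shows that it is asymptotically stable.
\end{proof}
\noindent This is Theorem 7 of \cite{Pare17}, whose standing assumption on
initial states is that they lie in $\D$. The proof also shows that the
convergence is uniform on compact subsets of $\D\setminus\F$. It never divides
by a healing rate, so zero rates need no special care.

The remaining statement, Theorem 3 of \cite{Pare17}, is now immediate.

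\begin{theorem}\label{thm:iff}
The healthy state is the unique equilibrium of \eqref{sys} if and only if
$s(B^k-D^k)\le0$ for all $k\in[m]$.
\end{theorem}
\begin{proof}
The condition is sufficient by Theorem \ref{thm:dfe}. If $s(B^k-D^k)>0$ for
some $k$, then Theorem \ref{thm:ndfe} with $m=1$ gives a positive equilibrium
for virus $k$ alone. Setting the other viruses to $\0$ turns it into a nonzero
equilibrium of \eqref{sys}.
\end{proof}

\section{Conclusion}\label{sec:con}

We have derived the threshold theorem for competing SIS viruses over static,
strongly connected graphs from one comparison on a limit set. For the DFE
alone, the familiar argument with a Perron vector and LaSalle's principle is
about as short as ours. The saving is above the threshold. There the inequality
ordinarily used only for uniqueness, together with the persistence estimate of
Step 1, also gives existence, attraction, and stability. No fixed-point
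theorem, nonsmooth Lyapunov function, comparison of trajectories, or theory of
asymptotically autonomous systems is needed.

The argument gives no convergence rate, and it does not determine the outcome
when several viruses are above threshold. We have not revisited the separate
results of \cite{Pare17} on exponential stability, time-varying graphs,
parallel equilibria, and control.

\end{document}
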